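# Random-Sign Counts Are Asymptotically Optimal: The Cost of Sizing a Set Difference from One Message

Claude

*Autonomous unpublished manuscript*

## Abstract

A random-sign Invertible Bloom Lookup Table (IBLT) that fails to decode still reveals the size $d$ of the set difference through its count field. We ask whether a different message of the same length could reveal $d$ more accurately. To leading order, it cannot. We consider arbitrary one-message protocols with shared randomness on a universe of $N$ keys. Estimating $d$ within a factor $1\pm\epsilon$ with error probability $\delta\le1/2$ takes
$$(1+o(1))\,m\log_2(N/m)\ \text{ bits},\qquad m=\bigl(\Phi^{-1}(1-\delta/2)/\epsilon\bigr)^2,$$
whenever $\epsilon\to0$ and $N/m\to\infty$. This determines the leading constant in the one-way communication complexity of approximating Hamming distance. The same formula, with another explicit $m$, gives the cost of an upper bound on $d$ with a fixed miss rate $u\le1/2$ and vanishing mean extra capacity. For fixed risk and $d\ge3m$, a hashed copy of the random-sign count field attains both bounds.

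We also show that ignoring the direction of the difference is a price of optimality. For fixed $\delta$, a message of optimal length for balanced differences cannot give a better accuracy guarantee near any other fixed two-sided sign composition. In contrast, if one side is promised to hold at most a fixed fraction $\theta\le1/4$ of the difference, the cost is multiplied by $\Theta(\theta)$.

## 1 Introduction

Two parties hold sets $A$ and $B$ and want to list $A\triangle B$. An IBLT [8, 9] does this with communication proportional to $d=|A\triangle B|$, provided that its size is chosen with $d$ in mind. Self-sizing protocols [22] send a small table first. If decoding fails, they use its counts to choose the size of a second table.

Wu [20] multiplies the contribution of each key by a shared random sign. With $M$ cells, the sum of squared counts then estimates a large $d$ with an approximately Gaussian relative error of variance $2/M$. The error law does not depend on how the difference is split between the two sides.

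This leaves two questions about the design. First, is a random-sign count a good use of its bits? The sender could transmit parities, samples, or a nonlinear description of $A$, and the receiver could use all of $B$ to interpret it. Second, random signs erase the direction of the difference. Could a message be as accurate on balanced differences and more accurate on unbalanced ones? Lower bounds that hold up to constant factors [13, 15] cannot answer either question.

Our approach is to let $B$ drift away from a random set $A$, so that estimating $d$ amounts to estimating elapsed time. During the drift, the mutual information between $B$ and the message decreases. We prove that every estimate contains a Gaussian error whose precision is limited by the information recently lost. Accuracy at all scales of $d$ therefore requires a steady loss of information, and the total loss is at most the message length.

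**Main results and contributions.** Theorem 2.1 gives the leading term of the optimal message length as the relative error tends to zero and $N/m\to\infty$. It covers two-sided estimates at every error probability up to $1/2$, and upper bounds at a fixed miss rate. At fixed risk, the random-sign count field attains it on large differences. Theorem 2.2 shows that, at fixed error probability, a message of optimal length cannot profit from the sign composition. Theorem 2.3 determines, up to a constant, what is saved when balanced differences are excluded in advance. The main tool is Theorem 4.2, a convolution theorem for finite Markov chains whose error does not depend on the number of states.

**Structure of the paper.** Section 2 states the model and results. Section 3 proves the upper bound. Section 4 isolates the Gaussian error, and Section 5 uses it to prove the lower bound. Section 6 treats sign composition. Sections 7 and 8 discuss related work and limitations. The appendices complete the proofs.

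## 2 Model and main results

### 2.1 One-message protocols

Let $A\ne B$ be subsets of $[N]$. Write $d_+=|A\setminus B|$, $d_-=|B\setminus A|$, $d=d_++d_-$ and $b=d_+-d_-$.

The parties share a random seed. The sender transmits $\ell$ bits that depend on $A$ and the seed. The receiver outputs a number that depends on these bits, the seed and $B$. Computation is unrestricted.

Let $\Phi$ and $\varphi$ be the distribution function and density of a standard Gaussian $Z$, and put
$$\psi(z)=\mathbb E(z+Z)_+=z\Phi(z)+\varphi(z).$$
We consider two guarantees. Each must hold for every pair $(A,B)$ in a given class, and each has a *precision* $m$.

- An output $\widehat d$ is **$(\epsilon,\delta)$-accurate** if $\Pr(|\widehat d-d|>\epsilon d)\le\delta$. Here $m=(z/\epsilon)^2$ with $z=\Phi^{-1}(1-\delta/2)$.
- An output $U$ is a **$(u,\eta)$-sizing rule** if $\Pr(U<d)\le u$ and $\mathbb E(U-d)_+\le\eta d$. Here $m=(\psi(z_u)/\eta)^2$ with $z_u=\Phi^{-1}(1-u)$.

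Thus $u$ is the miss rate and $\eta$ is the mean extra capacity. Throughout, $\delta,u\in(0,1/2]$, and limits are taken along sequences with
$$\epsilon\to0\ \ (\text{or }\eta\to0),\qquad N/m\to\infty. \tag{2.1}$$
In particular, $m\to\infty$.

Fix any $\alpha>0$. For $\rho\in(-1,1)$, the pairs with sign composition near $\rho$ form the class
$$\mathcal C_\rho=\{(A,B):\ d\ge3m,\ |b/d-\rho|\le\alpha\}.$$
The class $\mathcal C_0$ consists of nearly balanced differences. Some slack $\alpha$ is needed, because $b$ is cheap to communicate and an exactly known nonzero ratio $b/d$ would reveal $d$.

### 2.2 The optimal message length

**Theorem 2.1 (Cost of one message).** *Under (2.1), the least length of an $(\epsilon,\delta)$-accurate protocol on all pairs is*
$$(1+o(1))\,m\log_2(N/m). \tag{2.2}$$
*Here $\delta$ may vary arbitrarily in $(0,1/2]$. For fixed $u$, the least length of a $(u,\eta)$-sizing rule is also (2.2).*

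*For fixed $\delta$ or $u$, the lower bound already holds on $\mathcal C_0$. On the pairs with $d\ge3m$, it is attained by a hash of the count field of a random-sign IBLT with $M=(2+o(1))m$ cells.*

Peeling recovers at most one key per cell. When $d\ge3m$, such a table therefore fails with certainty, and our miss rate equals the miss rate conditioned on failure that is studied in [20].

**Theorem 2.2 (Optimal messages cannot profit from direction).** *Fix $\delta$, $\rho\in(-1,1)$ and $\tau\in(0,1)$. Under (2.1), suppose that protocols of length (2.2) are $(\epsilon,\delta)$-accurate on $\mathcal C_0$. Then, from some point of the sequence on, no output rule for the same message is $(\tau\epsilon,\delta)$-accurate on $\mathcal C_\rho$.*

The requirement on balanced differences cannot be dropped.

**Theorem 2.3 (A promised imbalance).** *Fix $\delta$ and $\theta\in(0,1/4]$. Under (2.1), the least length $\ell$ of a protocol that is $(\epsilon,\delta)$-accurate on the pairs with $\min(d_+,d_-)\le\theta d$ satisfies*
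$$1-o(1)\le\frac{\ell}{\theta\,m\log_2(N/m)}\le C_\delta+o(1),$$
*where $C_\delta$ depends only on $\delta$.*

## 3 The random-sign count field attains the bound

We use the standard method of hashing against side information [18]. Suppose that the receiver has a list of at most $K$ candidates for a value held by the sender. The sender transmits an independent shared random hash of the value, with $\lceil\log_2(K/\xi)\rceil$ bits. Except with probability $\xi$, no wrong candidate has the same hash. The receiver then recovers the value or learns that it is not on the list.

We use two kinds of list.

- **Balls.** A Euclidean ball of radius $R\sqrt M$ contains at most $(5(R+1))^M$ points of $\mathbb Z^M$, by comparison of volumes.
- **Nearby sets.** At most $(eN/d_0)^{d_0}$ sets lie within distance $d_0$ of $B$. For fixed $\iota>0$, a hash of $A$ with $(\iota+o(1))m\log_2(N/m)+\log_2(1/\xi)$ bits therefore determines $d$ whenever $d\le\iota m$.

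Note that $\log N=o(m\log(N/m))$, so taking $\xi=N^{-2}$ has negligible cost.

In the random-sign IBLT, each key adds one random sign to each of $k$ random distinct cells, using the same sign in all of them. We fix $k\ge3$. Let $C_v$ be the counts of the difference table, and let $\widetilde d=k^{-1}\sum_vC_v^2$.

We use the following results of [20, Proposition 4.1, Lemma E.2 and Appendix C.5]. One has
$$\widetilde d=(1-k/M)D+(k/M)\Sigma^2,$$
where $\Sigma$ is a sum of $d$ independent signs, and $D$ has mean $d$ and variance $2d(d-1)/(M-1)$. The standardized $D$ converges to $Z$ whenever $M\to\infty$ and $d/\sqrt M\to\infty$. Since $\operatorname{Var}\Sigma^2\le2d^2$, it follows that
$$\sqrt{M/2}\,(\widetilde d/d-1)\Rightarrow Z\quad\text{uniformly in }d\ge M^{2/3}, \tag{3.1}$$
with bounded second moments.

**Proposition 3.1 (Upper bound).** *Let $\delta$ be bounded away from zero, or let $u$ be fixed. A hash of length (2.2) of a count field with $M=(2+o(1))m$ cells meets the corresponding guarantee for all $d\ge M^{2/3}$.*

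*Proof.* Fix $\iota>0$ and take $M=\lceil(2+\iota)m\rceil$. The receiver lists the sender's possible count arrays with $\sum_vC_v^2\le2kN$. With $\xi=N^{-2}$, the hash has
$$\tfrac M2\log_2(N/M)+O(M+\log N)$$
bits. The true array is absent from the list only if $\widetilde d>2d$, which has probability $o(1)$. The receiver then outputs $1$.

For estimation, output $\widetilde d$. Since $\epsilon\sqrt{M/2}\ge z\sqrt{1+\iota/2}$, (3.1) makes the error probability eventually smaller than $\delta$.

For sizing, choose $z'>z_u$ with $\psi(z')<\psi(z_u)\sqrt{1+\iota/2}$, and output
$$U=\min\bigl\{N,\ \widetilde d\,(1+z'\sqrt{2/M})\bigr\}.$$
The miss rate tends to $\Phi(-z')<u$. By uniform integrability, the mean extra capacity is at most $(\psi(z')+o(1))\sqrt{2/M}+N\xi$, which is eventually below $\eta$.

Finally, let $\iota\to0$ slowly. ∎

The sizing rule above is the first-order form of the Gaussian rule of [20]. Adding a hash for nearby sets extends both guarantees to all pairs. Appendix C treats $\delta\to0$. By passing to subsequences, these cases prove the upper bounds in Theorem 2.1.

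Plain counters suffice when $\log\log m=o(\log(N/m))$. By Bernstein's inequality, with probability $1-o(1)$ all counts satisfy $|C_v|=O(\sqrt{(N/M)\log M}+\log M)$. Modular counters of this range take $\frac M2\log_2(N/M)+O(M\log\log M)$ bits. Reduction to the symmetric range can only lower $\widetilde d$, so the proof still applies.

## 4 Every estimate contains a Gaussian error

A bound on Fisher information controls mean squared error, but it does not give sharp constants for error probabilities. We therefore prove a statement about the whole error distribution.

Consider a continuous-time chain on a finite graph, with a strictly positive initial law and a rate $w(x,x')>0$ in each direction of every edge. Let $w_r^0$ be further rates, continuous in $r\in[0,T]$, with $0\le w_r^0\le\Gamma w$ for some $\Gamma\ge1$. In this section and Appendix A, $C$ denotes constants that depend only on $\Gamma$.

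Put $c_r=2r/T$. For $|h|\le h_0\le1/(16\Gamma)$, let $q_r^h$ be the law at time $r$ of the chain with rates
$$w+hc_rw_r^0.$$
An observer sees one sample from $q_T^h$ and estimates $h$.

Define
$$\beta_r^h(x,x')=\frac{q_r^h(x)w_r^0(x,x')-q_r^h(x')w_r^0(x',x)}{q_r^h(x)w(x,x')+q_r^h(x')w(x',x)}.$$
This function is antisymmetric, and $|\beta_r^h|\le\Gamma$. Let $P_h$ be the path law of the chain with the same initial law and rates $w(1+hc_r\beta_r^h)$.

Under the distribution $q_r^h$, the two sets of rates give the same net flow across every edge. By uniqueness for the forward equation, $P_h$ also has marginals $q_r^h$. We may therefore help the observer by revealing a whole path from $P_h$. This change of rates comes from proofs of thermodynamic uncertainty relations; see [16].

For a function $g_r(x,x')$, put
$$\|g\|_h^2=\int_0^T\sum_{x,x'}q_r^h(x)w(x,x')g_r(x,x')^2\,dr,$$
and define
$$W_h=\|c\beta^h\|_h^2,\qquad \overline W=\sup_{|h|\le h_0}W_h.$$
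The main estimate is that $\beta^h$ changes little with $h$. This holds even when the laws $q_T^h$ are nearly disjoint.

**Lemma 4.1 (Stability).** *For $|h|,|h'|\le h_0$,*
$$\|\beta^h-\beta^{h'}\|_h\le14\,\Gamma\,|h-h'|\sqrt{W_h}.$$

As a result, the log-likelihood of a path is nearly quadratic in $h$, and the posterior of $h$ is nearly Gaussian.

**Theorem 4.2 (Gaussian component of the error).** *Let $h$ have the triangular density $\operatorname{tri}(h)=(h_0-|h|)_+/h_0^2$, and let $\widehat h$ be any function of a sample from $q_T^h$. For every $\lambda>0$, there are random variables $V>0$ and $\zeta$ with*
$$\mathbb EV\le(1+Ch_0)\overline W+\lambda$$
*such that, for a standard Gaussian $Z$ independent of $(V,\zeta)$,*
$$d_{\rm TV}\Bigl(\widehat h-h,\ \frac{\zeta+Z}{\sqrt V}\Bigr)\le C\Bigl(h_0^2\sqrt{\overline W}+\frac1{h_0\sqrt\lambda}\Bigr).$$

For small error probabilities, we use a bound on the overlap of two laws.

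**Proposition 4.3 (Gaussian overlap).** *For $0<h\le h_0$ and $\iota\in(0,1)$,*
$$\sum_x\min\{q_T^h(x),q_T^{-h}(x)\}\ge\frac\iota4\exp\Bigl(-(1+\iota)(1+Ch)\frac{h^2W_0}2-Ch\sqrt{W_0/\iota}\Bigr).$$

Appendix A proves these three statements.

## 5 The lower bound at all scales

Fix $\rho\in(-1,1)$ and write $L=\ln(N/m)$. Choose $\gamma\to0$ with $\ln(1/\gamma)=o(L)$, for example $\gamma=1/L$.

We first simplify the protocol. Clipping outputs to $[1,N]$ preserves both guarantees. The guarantees are finitely many bounded linear constraints on the seed distribution, so Carathéodory's theorem lets us assume that the seed has finite support. Finally, the sender privately replaces the message by a uniform string with a tiny positive probability. We choose it so small that $\delta$, $u$ and $\eta$ change by factors $1+o(1)$.

Let $\Pi$ consist of the seed and the message. For uniformly random $A$, the law of $(\Pi,A)$ is now strictly positive. Measuring mutual information in nats, we have $I(\Pi;A)\le\ell\ln2$.

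### 5.1 A drifting set

For $a=(a_+,a_-)$, *noise $a$* produces $B$ from $A$ as follows. It deletes each key of $A$ with probability $a_+$ and inserts each other key with probability $a_-$, all independently.

Start from $B_0=A$. Delete each present key at rate $1+\rho$, and insert each absent key at rate $1-\rho$. These are the rates $w$ on the states $(\Pi,B)$; the coordinate $\Pi$ never changes. With $\nu(t)=(1-e^{-2t})/2$, a key is present at time $r$ with probability
$$p_r=\tfrac12-\rho\nu(r).$$

Let $w_r^0$ delete at rate $2(1-p_r)$ and insert at rate $2p_r$. Section 4 applies with $\Gamma=2/(1-|\rho|)$.

Adding $hc_rw_r^0$ leaves the density $p_r$ unchanged. It makes the sum of the two rates of a key equal to $2+2hc_r$. Hence $q_r^h$ is the law of $(\Pi,B)$ under the noise
$$a_\pm=\nu(r+hr^2/T)\pm\rho\nu(r). \tag{5.1}$$
The parameter $h$ changes the mean of $d$ and leaves the mean of $b$ fixed.

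### 5.2 Information loss bounds the available precision

Under noise $a$, let $\mu_i^1$ and $\mu_i^0$ be the laws of $(\Pi,B\setminus\{i\})$ given $i\in B$ and $i\notin B$, respectively. For a function $F$ on $(-1,1)$, define
$$\langle F\rangle_a=\sum_{i=1}^N\sum\frac{\mu_i^1+\mu_i^0}2\,F(y),\qquad y=\frac{\mu_i^1-\mu_i^0}{\mu_i^1+\mu_i^0}.$$
The inner sum runs over the values of $(\Pi,B\setminus\{i\})$. We write $\langle F\rangle_{\rho,t}$ when $a_\pm=(1\pm\rho)\nu(t)$.

**Lemma 5.1 (Monotonicity).** *Let $F\ge0$ be convex with $F(0)=0$. If $a\le a'$ coordinatewise and $a'_++a'_-<1$, then $\langle F\rangle_{a'}\le\langle F\rangle_a$.*

*Proof.* Noise $a'$ equals noise $a$ followed by noise $a''$, where
$$a''_\pm=\frac{(1-a_\mp)(a'_\pm-a_\pm)+a_\pm(a'_\mp-a_\mp)}{1-a_+-a_-}\ge0,\qquad a''_++a''_-<1.$$
Each summand of $\langle F\rangle$ is convex and homogeneous in $(\mu_i^1,\mu_i^0)$. Applying the extra noise to the keys other than $i$ therefore cannot increase the $i$th inner sum.

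Applying it to key $i$ replaces $\mu_i^j$ by $\lambda_j\mu_i^1+(1-\lambda_j)\mu_i^0$, with $\lambda_1\ge\lambda_0$. The new pair is a convex combination of $(\mu_i^1,\mu_i^0)$, $(\mu_i^1,\mu_i^1)$ and $(\mu_i^0,\mu_i^0)$. The last two pairs contribute zero, so convexity finishes the proof. ∎

Two functions will measure precision and information loss:
$$f_\rho(y)=\frac{2y^2}{1+\rho y},\qquad e_\rho(y)=(\rho+y)\ln\frac{1+y}{1-y}-2\rho y.$$
With $K(s,s')=s\ln(s/s')-s+s'$, we have
$$e_\rho(y)=\tfrac{1+\rho}2K(1+y,1-y)+\tfrac{1-\rho}2K(1-y,1+y).$$
The inequality $K(s,s')\ge(\sqrt s-\sqrt{s'})^2$ gives $e_\rho(y)\ge y^2$. We will use three comparisons:
$$f_0+\tfrac23y^4\le e_0,\qquad f_\rho\le e_\rho+C_\rho|y|^3,\qquad \tfrac{1-|\rho|}2f_\rho\le e_\rho. \tag{5.2}$$
The first follows from the power series of the logarithm. For the second, both functions are $2y^2+O(|y|^3)$ near zero, $f_\rho$ is bounded, and $e_\rho\ge0$. The third follows from $e_\rho\ge y^2$.

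**Lemma 5.2 (Information budget).** *We have*
$$\int_0^\gamma\langle e_\rho\rangle_{\rho,t}\,dt\le(1+o(1))\,\ell\ln2. \tag{5.3}$$
*If $h_0\to0$, there is $\omega\le1$ with $\omega\to1$ such that, uniformly in $T\le\gamma$,*
$$\overline W\le(1+o(1))\int_0^T\frac{2r^2}{T^2}\,\langle f_\rho\rangle_{\rho,\omega r}\,dr. \tag{5.4}$$

*Proof.* The joint law of $(\Pi,B_t)$ and the product of its marginals both evolve with rates $w$. The relative entropy identity (A.1) in Appendix A gives
$$-\frac d{dt}I(\Pi;B_t)=\sum_i\sum\Bigl[(1+\rho)p_tK(\mu_i^1,\mu_i^0)+(1-\rho)(1-p_t)K(\mu_i^0,\mu_i^1)\Bigr].$$
Since $p_t=1/2+O(\gamma)$, the right side is $(1+o(1))\langle e_\rho\rangle_{\rho,t}$. Integrating proves (5.3).

Next take the noise (5.1). An edge that changes key $i$ contributes
$$\frac{\bigl[2p_r(1-p_r)(\mu_i^1-\mu_i^0)\bigr]^2}{(1+\rho)p_r\mu_i^1+(1-\rho)(1-p_r)\mu_i^0}$$
to $\sum q_r^h\,w\,(\beta_r^h)^2$. This sum is therefore $(\frac12+o(1))\langle f_\rho\rangle_a$.

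The noise (5.1) satisfies $a_\pm=(1+o(1))(1\pm\rho)r$ uniformly. Hence $a_\pm\ge(1\pm\rho)\nu(\omega r)$ for some $\omega\to1$. Since $f_\rho$ is convex, Lemma 5.1 proves (5.4). ∎

### 5.3 Each scale requires precision $m$

**Proposition 5.3.** *Suppose that one of the following holds:*

1. *$\delta$ is bounded away from zero, and the protocol is $(\epsilon,\delta)$-accurate on $\mathcal C_\rho$;*
2. *$u$ is fixed, and the protocol is a $(u,\eta)$-sizing rule on $\mathcal C_\rho$;*
3. *$\delta\to0$, $\rho=0$, and the protocol is $(\epsilon,\delta)$-accurate on all pairs with $d\ge3m$.*

*Then*
$$\int_0^\gamma\langle f_\rho\rangle_{\rho,t}\,dt\ge(1-o(1))\,mL. \tag{5.5}$$

*Proof.* Take $h_0=m^{-1/3}$ in cases 1 and 2, and $h_0=2\epsilon$ in case 3. We claim that
$$\overline W\ge(1-o(1))m\quad\text{uniformly for }T\in[m/(\gamma N),\gamma]. \tag{5.6}$$
The claim implies (5.5). Indeed, integrate (5.4) against $dT/T$ over this interval. Its logarithmic length is $(1-o(1))L$, and $\int_r^\infty2r^2T^{-3}\,dT=1$.

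To prove (5.6), take any sequence of such $T$. We may assume $\overline W\le m$. Under (5.1) at time $T$, the size $d$ is binomial with mean
$$\bar d(h)=N\nu((1+h)T)\ge m/(4\gamma).$$
Thus $d/\bar d(h)=1+o_P(m^{-1/2})$, uniformly in $|h|\le h_0$. Similarly, $(A,B)\in\mathcal C_\rho$ with probability $1-o(1)$.

The derivative of $\ln\bar d$ is $1+o(1)$ on $[-h_0,h_0]$. Extend $\ln\bar d$ to the real line with slope one outside this interval. Denote the output by $\widehat d$ in all three cases, and define $\widehat h$ by $\bar d(\widehat h)=\widehat d$. Then
$$\widehat h-h=(1+o(1))\Bigl[\ln\frac{\widehat d}d+\ln\frac d{\bar d(h)}\Bigr]. \tag{5.7}$$

In cases 1 and 2, apply Theorem 4.2 with $\lambda=m^{5/6}$. The total variation error is $O(m^{-1/12})$. On a larger probability space, we therefore have $\widehat h-h=(\zeta+Z)/\sqrt V$ with probability $1-o(1)$. Since $\mathbb EV\le\overline W+o(m)$, it suffices to prove $\mathbb EV\ge(1-o(1))m$.

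*Case 1.* By (5.7), $|\widehat h-h|\le\epsilon'$ with probability at least $1-\delta-o(1)$, for some $\epsilon'=(1+o(1))\epsilon$. Among intervals of a given length, the centered one has the largest Gaussian measure. By concavity,
$$1-\delta-o(1)\le\mathbb E\bigl[2\Phi(\epsilon'\sqrt V)-1\bigr]\le2\Phi\bigl(\epsilon'\sqrt{\mathbb EV}\bigr)-1.$$
This gives the required bound.

*Case 2.* Let $Y=\sqrt{m/V}\,(\zeta+Z)+\iota$, where $\iota\to0$ sufficiently slowly. By (5.7), outside an event of probability $o(1)$, the pair lies in $\mathcal C_\rho$, the inequality $Y<0$ implies $U<d$, and
$$Y_+\le(1+o(1))\sqrt m\,(U-d)_+/d+2\iota.$$
Since $\eta\sqrt m=\psi(z_u)$, Lemma B.1 applies with $\sigma=\sqrt{m/V}$, after absorbing $\iota$ into $\zeta$. It gives $\mathbb EV/m\ge1-o(1)$.

*Case 3.* Here $z^2\sim2\ln(1/\delta)$. By the Chernoff bound, eventually
$$\Pr\bigl(|d/\bar d(h)-1|>\gamma^{1/4}\epsilon\bigr)\le2e^{-z^2/(12\sqrt\gamma)}\le\delta.$$
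By (5.7), for some $h=(1+o(1))\epsilon$, the sign of $\widehat h$ distinguishes $q_T^h$ from $q_T^{-h}$ with both error probabilities at most $3\delta$. Their overlap is thus at most $6\delta$. For each fixed $\iota$, Proposition 4.3 gives
$$(1+\iota)h^2W_0\ge(2-o(1))\ln(1/\delta).$$
Letting $\iota\to0$ proves (5.6). ∎

*Proof of the lower bound in Theorem 2.1.* By passing to subsequences, we may assume that one case of Proposition 5.3 applies with $\rho=0$. Since $f_0\le e_0$, (5.3) and (5.5) give $\ell\ln2\ge(1-o(1))mL$. ∎

## 6 Optimal messages cannot profit from the sign composition

The inequality $f_0\le e_0$ is nearly tight only when $y$ is small. An optimal message must therefore give only weak evidence about individual keys, apart from a negligible share of its information. On weak evidence, $f_\rho$ and $e_\rho$ agree to second order for every $\rho$.

*Proof of Theorem 2.2.* Suppose that a more accurate output rule exists along a subsequence. We apply the simplifications of Section 5 to both output rules at once.

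For $\rho=0$, combine (5.3), (5.5) and the first comparison in (5.2). Since $\ell\ln2=(1+o(1))mL$, we obtain
$$\int_0^\gamma\langle y^2\rangle_{0,t}\,dt=O(mL),\qquad\int_0^\gamma\langle y^4\rangle_{0,t}\,dt=o(mL).$$
By the Cauchy–Schwarz inequality, $\int_0^\gamma\langle|y|^3\rangle_{0,t}\,dt=o(mL)$.

Now take the given $\rho$, and put $\theta=(1-|\rho|)/2$. For $t\le\gamma$, we have $(1\pm\rho)\nu(t)\ge\theta t\ge\nu(\theta t)$. Lemma 5.1 gives
$$\int_0^\gamma\langle|y|^3\rangle_{\rho,t}\,dt\le\int_0^\gamma\langle|y|^3\rangle_{0,\theta t}\,dt=o(mL).$$
The second comparison in (5.2), together with (5.3), now shows that
$$\int_0^\gamma\langle f_\rho\rangle_{\rho,t}\,dt\le(1+o(1))mL.$$
Proposition 5.3, applied with precision $m/\tau^2$, bounds the same integral below by $(\tau^{-2}-o(1))mL$. This is a contradiction. ∎

Without balanced differences, strong evidence becomes useful. If the counters carry no random signs, a negative count certifies the presence of a key of $B\setminus A$.

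*Proof of Theorem 2.3.* For the lower bound, fix $\theta'\in(0,\theta)$ and let $\rho=1-2\theta'$. The promised class contains $\mathcal C_\rho$ if $\alpha$ is small enough. The third comparison in (5.2), with (5.3) and (5.5), gives $\ell\ln2\ge(\theta'-o(1))mL$. Let $\theta'\to\theta$.

For the upper bound, a hash for nearby sets handles $d\le\theta m$. The sender also transmits $|A|$, so the receiver knows $b$. The promise gives $|b|\ge d/2$, and by symmetry we assume $b>0$.

As in the strata estimator [8], we use one array per scale. For each power of two $D\in[\theta m/4,N]$, form $M$ counters. Every key adds an independent $\operatorname{Pois}(1/D)$ amount to every counter.

The receiver uses the array with $D\le b<2D$. Its difference counts are independent copies of
$$\operatorname{Pois}(d_+/D)-\operatorname{Pois}(d_-/D).$$
Here $d_+/D\ge1$ and $d/D<4$, so each count has second moment at most $8$ and a bounded fourth moment. The difference array lies in the ball of radius $4\sqrt M$ with probability $1-o(1)$. A hash of $O(M)$ bits per array therefore recovers the selected one.

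Put $R=d_-/d_+$, so that $R\le\min(2\theta,1/3)$. The Poisson formula gives
$$\Pr(C_v=-1)=R\Pr(C_v=1),\qquad\Pr(C_v=1)\ge e^{-4}.$$
Let $n_\pm$ be the number of counts equal to $\pm1$. Then $n_--Rn_+$ has mean zero and variance at most $4\theta M$. Also, $n_+\ge e^{-4}M/2$ with probability $1-o(1)$. By Chebyshev's inequality,
$$|n_-/n_+-R|=O\bigl(\sqrt{\theta/(\delta M)}\bigr)$$
with probability at least $1-\delta/2-o(1)$.

Substitute $n_-/n_+$ for $R$ in the identity $d=b(1+R)/(1-R)$. The relative error is at most $\epsilon$ for some $M=O(\theta/(\delta\epsilon^2))$. There are $(1+o(1))\log_2(N/m)$ arrays, which proves the bound. ∎

## 7 Related work

**Self-sizing IBLTs.** Wu, Qi, Ye, Luo, Lu and Wei [22] estimate $d$ from the counts of a failed table. Wu [21] analyzes the selection bias at the peeling threshold, and [20] removes it with random signs. These papers study particular estimators. The construction and limit law used in Section 3 come from [20], which builds on the AMS sketch [2] and CountSketch [6].

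**Lower bounds for sketches.** Kane, Nelson and Woodruff [15] prove one-way lower bounds of order $\epsilon^{-2}\log(\epsilon^2N)$ by combining instances at many scales. Jayram and Woodruff [13] obtain the dependence on $\log(1/\delta)$. Braverman and Zamir [4] and Green-Maimon and Zamir [10] determine the order of the space needed for the second frequency moment. These results do not identify leading constants. To our knowledge, the constant in (2.2) has not been published.

**Sharp constants.** Pettie and Wang [17] compare the entropy and Fisher information of cardinality sketches, and prove optimality within the class of linearizable sketches. Their work is the model for our question. Wang [19] computes error constants for particular sketches that support deletions. Burr, Gao and Knoll [5] find the optimal dimension of Johnson–Lindenstrauss maps, which counts real linear measurements.

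Hadar, Liu, Polyanskiy and Shayevitz [11] find the exact constant for estimating a correlation under global mean squared error, even with interaction. That problem concerns additive error. Ours requires relative accuracy at all scales from the same message.

**Uncertainty relations and convolution theorems.** The principle that dissipation limits precision is the thermodynamic uncertainty relation [3]. Nishiyama and Hasegawa [16] use the change of rates in Section 4, with a constant weight and infinitesimal $h$, to bound the Fisher information about time. The weight $c_r=2r/T$ makes the bound sharp after integration over scales, and Lemma 4.1 extends it to error distributions. The form of Theorem 4.2 follows the convolution theorems of Hájek [12] and Jeganathan [14]. Those theorems assume local asymptotic normality or mixed normality, which we cannot assume for an arbitrary message.

## 8 Discussion and conclusion

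For fixed risk and large differences, a random-sign count field uses its bits optimally to leading order. Its $M$ cells need about $\frac M2\log_2(N/M)$ bits and give mean extra capacity about $\psi(z_u)\sqrt{2/M}$. At $u=0.01$ and $M=16384$, this formula gives $2.6\%$, which is also the median reported in [20]. No message of the same length has an asymptotically better guarantee.

The results are asymptotic, and we have not optimized the error terms. The optimality statement concerns the bits of the count field. The keySum and checksum fields, which serve decoding, are an additional cost.

Three questions remain. The first is the exact constant in Theorem 2.3. The second is the cost when $N/m$ stays bounded. The third is whether Theorem 2.2 has an analogue when the minority fraction tends to zero together with $\epsilon$.

## Appendix A. Proofs of the Gaussian error bounds

### A.1 Proof of Lemma 4.1 (stability)

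Suppose that positive laws $\tilde q$ and $q$ evolve with rates $\bar w$ and $\bar w+v$, respectively. Put
$$s(x,x')=\ln\frac{q(x')\tilde q(x)}{\tilde q(x')q(x)},\qquad\chi(s)=e^s-1-s.$$
The derivative of their relative entropy is $\sum\dot q\ln(q/\tilde q)-\sum\dot{\tilde q}\,q/\tilde q$. The forward equations turn this into
$$\frac d{dr}\mathrm{KL}(q\|\tilde q)=\sum_{x,x'}q(x)\bigl[-\bar w\,\chi(s)+v\,s\bigr]. \tag{A.1}$$

Take $q=q_r^h$ and $\tilde q=q_r^{h'}$. Then $\bar w\ge w/2$ and $v=\kappa w_r^0$, where $\kappa=(h-h')c_r$. Antisymmetry of $s$ gives
$$\sum q\,w_r^0\,s=\sum q\,w\,\beta_r^h\,s.$$
For $|t|\le1$, we have $ts-\chi(s)\le(1+t)\ln(1+t)-t\le t^2$. Apply this with $t=4\kappa\beta_r^h$, which is allowed because $16h_0\Gamma\le1$. We obtain
$$\frac d{dr}\mathrm{KL}(q\|\tilde q)\le\sum q\,w\,\bigl[-\tfrac14\chi(s)+4\kappa^2(\beta_r^h)^2\bigr].$$
The relative entropy starts at zero and is nonnegative. Therefore
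$$\int_0^T\sum q\,w\,\chi(s)\,dr\le16(h-h')^2W_h.$$

As a function of $t=\ln\frac{q(x')w(x',x)}{q(x)w(x,x')}$, the quantity $\beta$ has the form $(\gamma_1-\gamma_2e^t)/(1+e^t)$ with $\gamma_1,\gamma_2\in[0,\Gamma]$. This function is bounded by $\Gamma$ and is $\Gamma/2$-Lipschitz. Replacing $q$ by $\tilde q$ changes $t$ by $-s$. Hence
$$(\beta_r^h-\beta_r^{h'})^2\le4\Gamma^2\min(s^2,1)\le12\Gamma^2\chi(s).$$
Since $12\cdot16\le14^2$, the lemma follows. ∎

### A.2 Proof of Theorem 4.2 (Gaussian component)

For a path $(X_r)$, write $\mathcal I[g]=\int_0^T\sum_{x'}w(X_r,x')g_r(X_r,x')\,dr$. The path law with rates $w(1+g)$ has log-density
$$\sum_{\text{jumps}}\ln(1+g)-\mathcal I[g] \tag{A.2}$$
with respect to $P_0$. All perturbations below satisfy $|g|\le2\Gamma h_0\le1/8$.

*Freezing the perturbation.* Let $\xi=c\beta^0$, and let $Q_h$ be the path law with rates $w(1+h\xi)$. By (A.2), the inequality $K(s,s')\le(s-s')^2/s'$, and Lemma 4.1,
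$$\mathrm{KL}(P_h\|Q_h)\le Ch^2\|\beta^h-\beta^0\|_h^2\le Ch_0^4\overline W.$$
Put $J=\sum_{\text{jumps}}\xi^2$. The triangle inequality and Lemma 4.1 give
$$\mathbb E_{P_h}J\le(1+2\Gamma h_0)\|c\beta^0\|_h^2\le(1+Ch_0)\overline W. \tag{A.3}$$

Reveal also $G=h+\lambda^{-1/2}Z'$, where $Z'$ is an independent standard Gaussian. Call the path together with $G$ the *data*. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $h$ and the data when the path is drawn from $P_h$ and $Q_h$, respectively. Pinsker's inequality gives
$$d_{\rm TV}(\mathbb P,\mathbb Q)\le Ch_0^2\sqrt{\overline W}. \tag{A.4}$$

*The posterior.* Under $\mathbb Q$, the posterior density of $h$ is
$$\Lambda(h)\propto\operatorname{tri}(h)\,e^{-\lambda(G-h)^2/2-h\mathcal I[\xi]}\prod_{\text{jumps}}(1+h\xi).$$
Define two functions of the data by
$$V=J+\lambda,\qquad\bar h=\Bigl(\sum_{\text{jumps}}\xi-\mathcal I[\xi]+\lambda G\Bigr)\Big/V.$$
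Since $\xi/(1+h\xi)=\xi-h\xi^2+h^2\xi^3/(1+h\xi)$, we have
$$\Lambda'/\Lambda=-V(h-\bar h)+R,\qquad|R|\le|\operatorname{tri}'/\operatorname{tri}|+Ch_0^2J.$$

For each Borel set $E$, Stein's equation
$$F'(t)-tF(t)=\mathbf1_E(t)-\Pr(Z\in E)$$
has an absolutely continuous solution with $|F|\le\sqrt{\pi/2}$ [7, Lemma 2.4]. Put $Y=\sqrt V(h-\bar h)$. Because $\Lambda$ vanishes at $\pm h_0$, integration by parts gives
$$\mathbb E_\Lambda[F'(Y)-YF(Y)]=-V^{-1/2}\,\mathbb E_\Lambda[F(Y)R].$$
The posterior is thus within total variation distance $\min\{1,CV^{-1/2}\mathbb E_\Lambda|R|\}$ of $\mathcal N(\bar h,1/V)$.

Average over the data, using $V\ge\max(\lambda,J)$ and $\int|\operatorname{tri}'|=2/h_0$. The mean distance is at most
$$\frac C{h_0\sqrt\lambda}+\mathbb E_{\mathbb Q}\min\{1,Ch_0^2\sqrt J\}\le\frac C{h_0\sqrt\lambda}+Ch_0^2\sqrt{\overline W}. \tag{A.5}$$
The last step replaces $\mathbb Q$ by $\mathbb P$ using (A.4), and then applies (A.3).

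*The representation.* Draw the data from their marginal under $\mathbb P$, and set $h=\bar h-Z/\sqrt V$ with $Z$ independent of the data. By (A.5) and two applications of (A.4), this joint law is within the claimed distance of $\mathbb P$. Under it,
$$\widehat h-h=(\zeta+Z)/\sqrt V,\qquad\zeta=\sqrt V(\widehat h-\bar h).$$
Both $\zeta$ and $V$ are functions of the data, and (A.3) bounds $\mathbb EV$. ∎

### A.3 Proof of Proposition 4.3 (overlap)

We work under $P_0$. Put $g_\pm=\pm hc\beta^{\pm h}$ and $J=\mathcal I[\max(g_+^2,g_-^2)]$. We have
$$\max|g_\pm|\le hc\bigl(|\beta^0|+|\beta^h-\beta^0|+|\beta^{-h}-\beta^0|\bigr).$$
Lemma 4.1, applied in the norm $\|\cdot\|_0$, therefore gives $\mathbb EJ\le(1+Ch)h^2W_0$.

Let $\mathcal M_\pm=\sum_{\text{jumps}}\ln(1+g_\pm)-\mathcal I[\ln(1+g_\pm)]$. These compensated sums have mean zero and variance $\mathbb E\,\mathcal I[\ln^2(1+g_\pm)]\le2\mathbb EJ$. By (A.2),
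$$\ln\frac{dP_{\pm h}}{dP_0}\ge\mathcal M_\pm-\tfrac12(1+Ch)J.$$

By Markov's inequality, $J\le(1+\iota)\mathbb EJ$ with probability at least $\iota/2$. By Chebyshev's inequality, each $|\mathcal M_\pm|$ exceeds $4\sqrt{\mathbb EJ/\iota}$ with probability at most $\iota/8$. On an event of probability at least $\iota/4$, both densities are thus at least the exponential in the statement.

This bounds the overlap of $P_h$ and $P_{-h}$ from below. Passing from paths to their endpoints can only increase the overlap. ∎

## Appendix B. Random precision does not help a sizing rule

A rule could try to save bits by giving up on a small fraction of runs, or by varying its margin with its precision. The following lemma excludes any gain when $u\le1/2$.

**Lemma B.1.** *Fix $u\in(0,1/2]$. Consider a sequence of variables $Y=\sigma(\zeta+Z)$, where $\sigma>0$ and the standard Gaussian $Z$ is independent of $(\sigma,\zeta)$. Suppose that there are events $\mathcal B$ of probability $o(1)$ such that*
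$$\Pr(Y<0)\le u+o(1),\qquad\mathbb E[Y_+;\mathcal B^c]\le\psi(z_u)+o(1).$$
*Then $\mathbb E\sigma^{-2}\ge1-o(1)$.*

*Proof.* Define $g(p)=\psi(\Phi^{-1}(p))^{2/3}$ on $[0,1)$, with $g(0)=0$. We first show that $g$ lies above its tangent at $1-u$.

Writing $p=\Phi(t)$ and using $\psi'=\Phi$, we get
$$g'(p)=\frac{2\Phi(t)}{3\psi(t)^{1/3}\varphi(t)},\qquad\frac d{dt}\ln g'(p)=\frac\psi\Phi-\frac\Phi{3\psi}.$$
The function $\psi$ is log-concave, being the integral of the log-concave function $\Phi$. So $\psi/\Phi$ is increasing. It tends to zero at $-\infty$ and equals $\sqrt{2/\pi}>1/\sqrt3$ at zero. Hence, for some $p_*<1/2$, the function $g$ is concave on $[0,p_*]$ and convex on $[p_*,1)$.

The intercept $g(p)-pg'(p)$ decreases on the convex part. At $p=1/2$, it equals $g(1/2)(1-\pi/3)<0$. The tangent at $1-u$ is therefore below $g$ at zero and on $[p_*,1)$. By concavity, it is also below $g$ on $[0,p_*]$.

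Now fix $H>0$. Let $\mathcal G$ be the event that $\zeta\ge-H$ and $\Pr(\mathcal B\mid\sigma,\zeta)\le\sqrt{\Pr(\mathcal B)}$. On $\mathcal G$, the Cauchy–Schwarz inequality gives
$$\mathbb E[(\zeta+Z)_+\mathbf1_{\mathcal B}\mid\sigma,\zeta]\le\sqrt{1+\zeta^2}\,\Pr(\mathcal B)^{1/4}=o(1)\,\psi(\zeta)$$
uniformly. It follows that $\mathbb E[\sigma\psi(\zeta)\mathbf1_{\mathcal G}]\le\psi(z_u)+o(1)$.

Set $p=\Phi(\zeta)\mathbf1_{\mathcal G}$. The miss bound and Markov's inequality give $\mathbb Ep\ge1-u-\Phi(-H)-o(1)$. The tangent inequality and Hölder's inequality now yield
$$\psi(z_u)^{2/3}-g'(1-u)\Phi(-H)-o(1)\le\mathbb Eg(p)\le\bigl(\psi(z_u)+o(1)\bigr)^{2/3}(\mathbb E\sigma^{-2})^{1/3}.$$
Letting $H\to\infty$ proves the lemma. ∎

## Appendix C. The upper bound when $\delta\to0$

We use the following bound of Achlioptas [1]. If $R_1,\dots,R_M$ are independent copies of a weighted sum of independent uniform signs with variance $v$, then for $0<t<1$,
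$$\Pr\Bigl(\Bigl|\frac1M\sum_jR_j^2-v\Bigr|>tv\Bigr)\le2\exp\Bigl[-\frac M2\Bigl(\frac{t^2}2-\frac{t^3}3\Bigr)\Bigr]. \tag{C.1}$$
By weak convergence, it also holds for infinite sums with square-summable weights.

Fix $\iota\in(0,1)$. A hash for nearby sets handles $d\le\iota m$. For larger $d$, put
$$M=\lceil2(1+\iota)^3m\rceil,\qquad\Delta=\iota\sqrt m.$$
The seed supplies an $M\times N$ matrix $S$ of independent signs and independent uniform variables $D_j\in[0,1]$. Let $Y_j$ be the integer nearest to $(S\mathbf1_A)_j/\Delta+D_j$. This is standard dithered rounding: the rounding errors are independent, uniform on $[-1/2,1/2]$, and independent of $S$.

Such a uniform variable is a sum of independent signs with weights $2^{-2},2^{-3},\dots$. Thus
$$R_j=\Delta(Y_j-D_j)-(S\mathbf1_B)_j$$
satisfies (C.1) with $v=d+\Delta^2/12\le(1+\iota)d$.

Take $t=\epsilon/(1+\iota)$. Since $z^2\sim2\ln(1/\delta)$, the right side of (C.1) is at most $\delta^{1+\iota+o(1)}$, which is eventually below $\delta/2$. Outside this event,
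$$\widehat d=\frac1M\sum_jR_j^2-\frac{\Delta^2}{12}$$
lies within $\epsilon d$ of $d$. Moreover, $\sum_jR_j^2\le4NM$, so $(Y_j)$ lies in a ball of radius $2\sqrt{NM}/\Delta$ whose center is known to the receiver.

The sender transmits a hash of $(Y_j)$ for this ball. We give each of the two hashes error probability $\delta/4$. Since $\log(1/\delta)=o(m)$, the total length is
$$\bigl((1+\iota)^3+\iota+o(1)\bigr)\,m\log_2(N/m).$$
Letting $\iota\to0$ slowly completes the proof of Theorem 2.1. ∎
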